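# Minimax Computational Optimality of the SE-Sync Relaxation on Cubic Pose Graphs with Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SE-Sync algorithm estimates poses from noisy relative measurements through a semidefinite relaxation, which is exact when the noise is small. We ask whether some other efficient method could tolerate substantially more noise. We study $\mathrm{SE}(3)$ synchronization on the cubic lattice graph with $n$ poses, uniform precisions, and independent Gaussian and Langevin noise of polynomially small level $\sigma$. Guarantees are required to hold for every ground truth whose measured displacements have length at most one. We prove that, with high probability, the relaxation is exact when $\sigma\le n^{-1/3}/\operatorname{polylog} n$, and that its gap is at most $\sigma^2n\operatorname{polylog} n$ above this level. We then prove that both guarantees are essentially the best possible. For $\sigma=n^{-\alpha}$ with rational $0<\alpha<1/3$, no polynomial-time algorithm finds the optimal value to within $\sigma^2n^{1-\varepsilon}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, *even if it is given the ground truth*. No efficiently checkable certificate achieves that accuracy unless $\mathsf{coNP}\subseteq\mathsf{AM}$. The hard instances use the prescribed graph, weights and noise distribution, and only their true positions are designed. The key step shows that random noise acts on the objective like a deterministic anisotropic contraction of order $\sigma^2$. We use this contraction to drive a linkage that encodes a Boolean formula.

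## 1 Introduction

A robot that acts on its map needs to know whether its estimator has found the best explanation of the data. *Certifiably correct* algorithms [3] meet this need by returning a proof of optimality along with the estimate. For pose-graph SLAM the standard example is SE-Sync, due to Rosen, Carlone, Bandeira and Leonard [1, 2].

The underlying maximum-likelihood estimation is NP-hard for arbitrary data (see [10]), so such a method can only be expected to work in a restricted regime. The premise of [1] is that small, non-adversarial noise is such a regime. This leaves two questions. How far does the regime extend as the graph grows? And when the relaxation stops being exact, is the relaxation at fault, or has the problem itself become hard?

**Related Work.** Building on [4], Rosen et al. proved exactness below an unspecified, instance-dependent noise level. They left explicit bounds on the probability of exactness to future research [2]. Cifuentes et al. [5] placed this result in a general stability theory. Explicit sufficient conditions based on a spectral gap are known for rotations alone [6, 7], and recently for planar poses [8]. For phases on the complete graph, nearly sharp bounds under random noise are available [9]. None of these results limits what other algorithms can do.

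Lower bounds have been of two kinds. Some semidefinite relaxations are known to be optimal for *worst-case* inputs, assuming the Unique Games Conjecture [13] or $\mathsf P\ne\mathsf{NP}$ [14]. For *random* inputs, evidence for the hardness of certification [11] and of synchronization [12] comes from low-degree heuristics in dense, very noisy models. We know of no published NP-hardness result for the generative model of [1].

**Contribution.** We answer both questions for the cubic lattice measurement graph with uniform precisions and polynomially small noise, in the worst case over ground truths of bounded sensing range. The relaxation is exact up to $\sigma=n^{-1/3}$, ignoring logarithms (Theorem 1). Polynomially above this level, computing or certifying the optimum is intractable under standard worst-case assumptions. Moreover, the bound on the relaxation's gap is then within a factor $n^{\varepsilon}$ of the best accuracy that any efficient certificate can guarantee (Theorem 2). In particular, no efficient method has a noise threshold that is independent of $n$ and valid for all these ground truths, however well it is initialized.

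The hard ground truths are far from a regularly spaced lattice, since many of their poses share a position. We make no hardness claim for the regularly spaced configuration simulated in [1].

Several classical ideas enter the proofs. Our deterministic contraction is a second-order estimation bias of the kind studied in [15, 16]. We write residuals in terms of potentials, as is done with stress functions in Cosserat elasticity [17], and we bound their effect in the manner of null Lagrangians [18]. Encoding formulas by distances or by orthogonality relations goes back to [19, 20].

## 2 Problem formulation

Let $n=s^3$. The measurement graph has nodes $\{1,\dots,s\}^3$, with a directed edge $e=(i,j)$ whenever $j=i+\mathbf e_k$ for a coordinate vector $\mathbf e_k$. We also denote this edge by $(i,k)$. A ground truth $(\underline t_i,\underline R_i)\in\mathrm{SE}(3)$ is *admissible* if $|\underline t_j-\underline t_i|\le1$ on every edge. The measurements follow the model of [1], with independent noise terms:

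$$
\tilde t_e=\underline R_i^{\mathsf T}(\underline t_j-\underline t_i)+\eta_e,\quad \eta_e\sim\mathcal N(0,\tau^{-1}I),\qquad
\tilde R_e=\underline R_i^{\mathsf T}\underline R_jR^\epsilon_e,\quad R^\epsilon_e\sim\operatorname{Langevin}(I,\kappa).\tag{1}
$$

The Langevin density is proportional to $\exp(\kappa\operatorname{tr}R)$. We take $\tau=2\kappa=\sigma^{-2}$. Any uniform precisions can be put in this form by choosing the unit of length.

**Problem 1 (Maximum-likelihood estimation).** Find $p^*_{\rm MLE}=\sigma^{-2}\min_{x\in\mathrm{SE}(3)^n}F(x)$, where

$$
F(x)=\sum_{e=(i,j)}\tfrac12\|R_j-R_i\tilde R_e\|^2+|t_j-t_i-R_i\tilde t_e|^2 .
$$

The function $F$ also makes sense for *lifted* configurations, in which $t_i\in\mathbb R^r$ and $R_i\in\mathbb R^{r\times3}$ has orthonormal columns. Minimizing $\sigma^{-2}F$ over the translations leaves $\operatorname{tr}(\tilde QR^{\mathsf T}R)$, where $R=(R_1\cdots R_n)$ and $\tilde Q$ is the data matrix of [1].

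**Problem 2 (The SE-Sync relaxation).** Find $p^*_{\rm SDP}=\min\operatorname{tr}(\tilde QZ)$ over all $Z\succeq0$ whose $3\times3$ diagonal blocks equal $I$.

Thus $\sigma^2p^*_{\rm SDP}$ is the minimum of $F$ over lifted configurations of all dimensions $r$.

**Theorem 1 (Guarantees for the relaxation).** *Fix $\alpha>0$. There is a constant $C$ such that, for all large $n$, every admissible ground truth and every $\sigma\le n^{-\alpha}$, the following hold with probability at least $1-1/n$.*

*(i) $p^*_{\rm MLE}-p^*_{\rm SDP}\le\sigma^2n(\log n)^C$.*

*(ii) If $\sigma\le n^{-1/3}(\log n)^{-C}$, then Problem 2 has the unique solution $R^{*\mathsf T}R^*$, where $(t^*,R^*)$ is a minimizer of Problem 1.*

A *certificate system* is a polynomial-time verifier that reads measurements, a number $b$, and a proof of polynomial length, and that accepts only if $p^*_{\rm MLE}\ge b$. We place no limit on the time needed to find the proof.

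**Theorem 2 (Matching lower bounds).** *Fix a rational $\alpha\in(0,1/3)$ and $\varepsilon>0$. In (i) and (ii), let $\sigma=n^{-\alpha}$.*

*(i) Suppose a randomized polynomial-time algorithm is given the measurements and the ground truth and, for every admissible ground truth, estimates $p^*_{\rm MLE}$ to within $\sigma^2n^{1-\varepsilon}$ with probability at least $2/3$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*(ii) Suppose that in some certificate system, for every admissible ground truth, a bound $b\ge p^*_{\rm MLE}-\sigma^2n^{1-\varepsilon}$ has a proof with probability at least $2/3$. Then $\mathsf{coNP}\subseteq\mathsf{AM}$.*

*(iii) Unconditionally, there are constants $c,C>0$ such that, for all large $n$ and every $\sigma\in[Cn^{-1/3},n^{-\alpha}]$, some admissible ground truth has $p^*_{\rm MLE}-p^*_{\rm SDP}\ge c\,\sigma^2n$ with probability at least $1-1/n$.*

Part (i) covers algorithms that return a near-optimal estimate, since its cost can be evaluated. The conclusion of (ii) would collapse the polynomial hierarchy [24]. Real inputs are represented to polynomially many bits.

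**Conventions.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $[v]$ for the matrix of $v\times\cdot\,$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. We always assume that $\sigma\le n^{-\alpha}$ and that $n$ is large.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le Y(\log n)^C$ outside an event of probability $n^{-\omega(1)}$. For a field this is meant at all sites simultaneously. A polynomial of degree at most two in Gaussian variables satisfies $X\prec(\mathbb EX^2)^{1/2}$ [21, Theorem 6.7].

Since the noise is isotropic, the substitution $R_i\mapsto R_i\underline R_i^{\mathsf T}$ lets us assume that $\underline R_i=I$. Then $\tilde t_e=a_e+\eta_e$, where $a_e=\underline t_j-\underline t_i$. We may also assume that

$$
\tilde R_e=\exp[\xi_e]+O_\prec(\sigma^3),\qquad \zeta:=(\xi,\eta)\sim\mathcal N(0,\sigma^2I).\tag{2}
$$

To see this, let $z$ be the axis of $R_e^\epsilon$ multiplied by twice the sine of half its angle. Its density is proportional to $e^{-|z|^2/2\sigma^2}(1-|z|^2/4)^{-1/2}$ on $|z|<2$. For radii up to $2\sigma\log n$, the distribution function and the tail of $|z|$ therefore agree with those of $|\xi_e|$ up to factors $1+O(\sigma^2\log^2n)$. Giving $z$ and $\xi_e$ the same direction and the same radial quantile yields (2).

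## 3 Expanding the objective

In this section we construct a reference estimate whose residuals have a simple structure, and we expand $F$ around it. Both theorems follow from this expansion.

### 3.1 Calculus on the cube

Let $d$ be the coboundary operator of the cubical complex. Thus $(dX)_e=X_j-X_i$ for a node field $X$. For edge fields, on the square with base $i$ and directions $k<l$,

$$
dX=X_{i,k}+X_{i+\mathbf e_k,l}-X_{i,l}-X_{i+\mathbf e_l,k},\qquad
X\smile Y=X_{i,k}Y_{i+\mathbf e_k,l}-X_{i,l}Y_{i+\mathbf e_l,k}.
$$

The Laplacian $\Delta=dd^*+d^*d$ has an orthonormal eigenbasis of products of sines and cosines, with entries $O(n^{-1/2})$. The eigenvalues are $\sum_k4\sin^2(\pi m_k/2s)$ with $m\in\{0,\dots,s-1\}^3$, and only constant node fields have eigenvalue zero. So $O(n/\ell^3)$ eigenvalues lie in $(0,\ell^{-2}]$. Because the dimension is three, the pseudoinverse $\Delta^\dagger$ has bounded diagonal. Hence

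$$
\|X\|_\infty\le C(\|dX\|+\|d^*X\|)\tag{3}
$$

for fields on edges or squares, and for node fields of mean zero.

Given a node field $U$, let $o$ be a node at which $U$ is closest to its mean. Centering at $U_o$ instead of the mean at most doubles each $\ell^p$ norm. The Poincaré inequality, (3), and the Sobolev inequality $\|U-U_o\|_6\le C\|dU\|$ then give

$$
\|U-U_o\|\le Cs\|dU\|,\qquad\|U-U_o\|_\infty\le C\|dU\|,\qquad\|U-U_o\|_4^2\le Cs^{1/2}\|dU\|^2.\tag{4}
$$

For a field of positions $p$, define

$$
J_p(\omega,u)_e=\big((d\omega)_e,\ (du)_e-\omega_i\times(dp)_e\big),\qquad
K_p(\gamma^R,\gamma^t)=\big(d\gamma^R,\ d\gamma^t+[\gamma^R]\smile dp\big).
$$

The first operator is the linearized measurement map, and the second tests consistency around squares. We have $d(\omega\times dp)=[d\omega]\smile dp$, and every closed edge field is a gradient. Therefore $\ker K_p=\operatorname{ran}J_p$, so $\operatorname{ran}J_p$ and $\operatorname{ran}K_p^*$ are orthogonal complements. The adjoint has the form

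$$
K_p^*(\chi,\psi)=\big(d^*\chi+B(dp,\psi),\ d^*\psi\big),
$$

where $B$ is bilinear and involves only neighboring cells.

### 3.2 The objective near a reference estimate

Let $\hat x=(\hat t,\hat R)\in\mathrm{SE}(3)^n$. Its *residual* $\nu=(\mu,f)$ is defined by

$$
\Xi_e=\hat R_i\tilde R_e\hat R_j^{\mathsf T},\qquad[\mu_e]=\operatorname{skew}\Xi_e,\qquad f_e=\hat R_i\tilde t_e-(d\hat t)_e .
$$

For a lifted configuration $x=(t,R)$, put $U_i=R_i\hat R_i^{\mathsf T}$ and $q_e=(dt)_e-U_i(d\hat t)_e$. Its *energy* $E$ and *strain* $\gamma=(\gamma^R,\gamma^t)$ relative to $\hat x$ are

$$
E=\tfrac12\|dU\|^2+\|q\|^2,\qquad[\gamma^R_e]=\operatorname{skew}(U_i^{\mathsf T}U_j),\qquad\gamma^t_e=U_i^{\mathsf T}q_e .
$$

**Proposition 1.** *If $\|d\hat t\|_\infty\le2$, then every lifted configuration satisfies $\|\gamma\|^2\le E$ and:*

*(i) $F(x)-F(\hat x)=E-2\langle\nu,\gamma\rangle+O(\|\Xi-I\|_\infty E)$;*

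*(ii) $|\langle K_{\hat t}^*\Psi,\gamma\rangle|\le C\|\Psi\|_\infty E$ for every $\Psi$;*

*(iii) $\operatorname{dist}(\gamma,\operatorname{ran}J_{\hat t})\le Cs^{1/2}E$.*

*Proof.* Orthonormality of the columns gives

$$
U_i^{\mathsf T}(dU)_e=U_i^{\mathsf T}U_j-I=[\gamma^R_e]-\tfrac12(dU)_e^{\mathsf T}(dU)_e.\tag{5}
$$

In particular $\|\gamma\|^2\le E$. In passing from $\hat x$ to $x$, the rotational cost of an edge changes by

$$
\langle I-U_i^{\mathsf T}U_j,\Xi_e\rangle=\tfrac12\langle (dU)_e^{\mathsf T}(dU)_e,\Xi_e\rangle-2\mu_e\cdot\gamma_e^R .
$$

Its translational cost changes by $|q_e-U_if_e|^2-|f_e|^2=|q_e|^2-2f_e\cdot\gamma_e^t$. This proves (i).

On the square with base $i$, multiply the identities $ddU=0$ and $ddt=0$ by $U_i^{\mathsf T}$. Using (5), we obtain

$$
[d\gamma^R]=\operatorname{skew}(dU^{\mathsf T}\smile dU),\qquad
d\gamma^t+[\gamma^R]\smile d\hat t=dU^{\mathsf T}\smile q+\tfrac12(dU^{\mathsf T}dU)\smile d\hat t .
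$$

Thus $\|K_{\hat t}\gamma\|_1\le CE$, which proves (ii).

For (iii), let $V=U-U_o$ as in (4). Set $[\omega_i]=\operatorname{skew}(U_o^{\mathsf T}V_i)$ and $u=U_o^{\mathsf T}t-\hat t$. Then $U_o^{\mathsf T}V_i=[\omega_i]-\frac12V_i^{\mathsf T}V_i$. So the two components of $\gamma-J_{\hat t}(\omega,u)$ are the axial vector of $\operatorname{skew}(V_i^{\mathsf T}(dU)_e)$ and the vector $V_i^{\mathsf T}q_e+\frac12V_i^{\mathsf T}V_i(d\hat t)_e$. Now apply (4). ∎

Part (ii) has no factor depending on $s$. A residual with a uniformly small potential is therefore harmless, however large the graph is.

### 3.3 Constructing the reference estimate

Put $\ell=\sigma^{-3/4}$, $J=J_{\underline t}$ and $K=K_{\underline t}$. Call a field *high* if it is orthogonal to all eigenvectors of $\Delta$ with eigenvalue at most $\ell^{-2}$. Define

$$
\mathcal T=\{J(\omega,u):\omega\text{ high}\},\qquad\mathcal S=\{(\mu,f)\in\operatorname{ran}K^*:f\text{ high}\}.
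$$

Let $P_0$ be the projection onto $(\mathcal T\oplus\mathcal S)^\perp$. A constant $\omega$ can be absorbed into $u$, so $P_0$ has rank $O(n/\ell^3)$.

For $(\mu,f)\in\mathcal S$ we use the potentials $\psi=d\Delta^{-1}f$ and $\chi=d\Delta^{-1}(\mu-B(a,\psi))$. Since $d^*f=0$, we have $d^*\psi=f$. The difference $(\mu,f)-K^*(0,\psi)$ is orthogonal to $\operatorname{ran}J$, so $d^*(\mu-B(a,\psi))=0$. It follows that $K^*(\chi,\psi)=(\mu,f)$.

Every $\mathbb R^6$-valued edge field $X$ thus has an orthogonal splitting

$$
X=J(\omega,u)+K^*(\chi,\psi)+P_0X,\tag{6}
$$

in which $u$ has mean zero and all fields depend linearly on $X$. By (3) and the spectral cutoff,

$$
\|\omega\|_\infty+\|du\|_\infty+\|\psi\|_\infty\le C\|X\|,\qquad
\|\omega\|+\|du\|+\|\psi\|+\|u\|_\infty+\|\chi\|_\infty\le C\ell\|X\|.\tag{7}
$$

From now on, $\omega,u,\chi,\psi$ denote the Gaussian fields obtained by splitting the noise $\zeta$. Define the quadratic field

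$$
S_e=\Big(\tfrac12(\omega_i+\omega_j)\times\xi_e-\tfrac12\omega_i\times\omega_j-B(du,\psi)_e,\ \ \omega_i\times\eta_e+\tfrac12\omega_i\times(\omega_i\times a_e)\Big).\tag{8}
$$

By (7), its mean satisfies $\|\mathbb ES\|_\infty\le C\sigma^2$.

**Proposition 2.** *There is an estimate $\hat x\in\mathrm{SE}(3)^n$ with residual*

$$
\nu=K_{\hat t}^*\Psi+\mathbb ES+\nu^0,\qquad\Psi=(\Psi^R,\Psi^t),
$$

*where $\Xi-I,\ d\hat t-a,\ \Psi^t\prec\sigma$, and $\hat t-\underline t,\ \Psi^R\prec\sigma^{1/4}$, and $\|\nu^0\|^2\prec\sigma^{17/4}n$.*

*Proof.* By (7), $\omega,du,\psi\prec\sigma$ and $u,\chi\prec\sigma\ell$. Expanding in an orthonormal basis of $\operatorname{ran}P_0$ gives $\|P_0\zeta\|^2\prec\sigma^2n\ell^{-3}=\sigma^{17/4}n$.

Each coordinate of $S$ is a sum of boundedly many products $X_eY_e$ with bounded coefficients. Here $X$ and $Y$ are centered, jointly Gaussian fields. By (7), their covariance matrices have diagonal $O(\sigma^2)$ and operator norm $O(\sigma^2\ell^2)$. Wick's formula and Schur's bound for entrywise products [22, §5.3] give, for every vector $z$,

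$$
\operatorname{Var}\sum_ez_eX_eY_e\le2z^{\mathsf T}(\operatorname{Cov}X\circ\operatorname{Cov}Y)z\le C\sigma^4\ell^2\|z\|^2 .
$$

Hence $\operatorname{Cov}S\preceq C\sigma^4\ell^2I$. Split $S-\mathbb ES$ as in (6), and mark the resulting fields with primes. They are quadratic in $\zeta$, so (7) gives

$$
\omega',du',\psi'\prec\sigma^2\ell,\qquad u',\chi'\prec\sigma^2\ell^2,\qquad\|P_0(S-\mathbb ES)\|^2\prec\sigma^4n/\ell .
$$

Set $\hat R_i=\exp[\omega_i+\omega_i']$, $\hat t=\underline t+u+u'$ and $\Psi=(\chi+\chi',\psi+\psi')$. Expanding the exponentials to second order and using (2), we find

$$
\nu=\zeta-J(\omega+\omega',u+u')+S+(B(du,\psi),0)+O_\prec(\sigma^3\ell).
$$

Also $K_{\hat t}^*\Psi=K^*\Psi+(B(du,\psi),0)+O_\prec(\sigma^3\ell)$. Substituting the two splittings gives the claimed identity, with

$$
\nu^0=P_0\zeta+P_0(S-\mathbb ES)+O_\prec(\sigma^3\ell).
$$

Since $(\sigma^3\ell)^2=\sigma^{9/2}$, all the stated bounds follow. ∎

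## 4 Ensuring exactness

We now prove Theorem 1. Propositions 1 and 2 show that, with high probability, every lifted configuration satisfies

$$
F(x)-F(\hat x)\ge\tfrac34E-2\|\mathbb ES+\nu^0\|\sqrt E\ge\tfrac14E-2\|\mathbb ES+\nu^0\|^2.\tag{9}
$$

The last term is $O_\prec(\sigma^4n)$. Since $\hat x$ is feasible for Problem 1, part (i) follows.

For part (ii), we have $\sigma s\le(\log n)^{-C}$. Let $x^*=(t^*,R^*)$ minimize Problem 1. By (9), its energy relative to $\hat x$ satisfies $\sqrt E\prec\sigma^2s^{3/2}\le s^{-1/2}$. Rotate $x^*$ so that $U_o=I$. The quantities attached to $x^*$ are

$$
\Xi_e^*=U_i\Xi_eU_j^{\mathsf T},\qquad f_e^*=U_if_e-q_e,\qquad(dt^*)_e=U_i(d\hat t)_e+q_e .
$$

Consequently $\|\Xi^*-I\|_\infty=o(1)$ and $\|dt^*\|_\infty\le2$. Since $\Xi-I,\ f,\ \Psi^t\prec\sigma$, the first inequality in (4) gives

$$
\|\nu^*-\nu\|+\|(K_{t^*}^*-K_{\hat t}^*)\Psi\|\prec(1+\sigma s)\sqrt E .
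$$

We may therefore write $\nu^*=K_{t^*}^*\Psi+\nu^1$ with $\|\nu^1\|\prec\sigma^2s^{3/2}$. Stationarity of $x^*$ says that $\nu^*\perp\operatorname{ran}J_{t^*}$. Hence $\nu^1\perp\operatorname{ran}J_{t^*}$ as well.

Now apply all three parts of Proposition 1 with reference $x^*$. For any lifted $x$ with energy $E^*$ relative to $x^*$,

$$
F(x)-F(x^*)\ge\big(1-o(1)-Cs^{1/2}\|\nu^1\|\big)E^*\ge\tfrac12E^*,
$$

because $s^{1/2}\|\nu^1\|\prec\sigma^2s^2$. So $x^*$ is optimal among all lifted configurations. Any other minimizer has $E^*=0$, which forces $R^{\mathsf T}R=R^{*\mathsf T}R^*$. ∎

## 5 Forming the effective problem

The mean $\mathbb ES$ was an error term in Section 4. For the lower bounds it is the main term, so we now compute it. Throughout this section we assume that $\sigma\ge1/s$, that $\underline t$ vanishes near the boundary of the cube (we extend it by zero), and that

$$
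\|a\|_\infty\le A\ \text{ for some }A\in[\sigma^{3/4},1],\qquad\sum_{i,k,l}|a_{i+\mathbf e_l,k}-a_{i,k}|\le\sigma n.\tag{10}
$$

Write $\bar a_i=\frac13\sum_ka_{i,k}$.

**Proposition 3 (The bias).** *There are numbers $c_0=O(1)$ and $c_1\asymp1$ with $c_1>0$, depending only on $s$, such that $\beta_e=\sigma^2(c_0a_e-c_1\bar a_i)$ satisfies*

$$
\|\mathbb ES-(0,\beta)\|^2\le C\sigma^4n(A^3+\sigma^{1/2}).
$$

*Proof.* Let $G=\Delta^\dagger$ on node fields, let $\Pi=I-dGd^*$ be the projection onto the cycle space, and put $(T\omega)_e=\omega_i\times a_e$. Eliminating $u$ from the projection of $\zeta$ onto $\mathcal T$ gives

$$
\omega=\Gamma(d^*\xi-T^*\Pi\eta).
$$

Here $\Gamma$ is the inverse of the compression of $\Delta+T^*\Pi T$ to high fields, extended by zero. Hence

$$
\mathbb E\,\omega\omega^{\mathsf T}=\sigma^2\Gamma,\qquad\mathbb E\,\omega\xi^{\mathsf T}=\sigma^2\Gamma d^*,\qquad\mathbb E\,\omega\eta^{\mathsf T}=-\sigma^2\Gamma T^*\Pi .
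$$

*Replacing $\Gamma$ by $G$.* We have $0\preceq T^*\Pi T\preceq3A^2I$ and $1/\ell\le A$. So $D=G-\Gamma$ satisfies $0\preceq D\preceq g(\Delta)$, where $g(\lambda)=C\min(\lambda^{-1},A^2\lambda^{-2})$ and $g(0)=0$. Summing over the eigenbasis gives $D_{ii}=O(A)$. Also $dDd^*\preceq CA^2I$. By Cauchy–Schwarz, every block of $Dd^*$ is $O(A^{3/2})$, and

$$
\sum_{e=(i,j)}\|(DT^*\Pi)_{ie}\|^2\le CA\operatorname{tr}(TDT^*)\le CA^4n .
$$

The blocks of $Gd^*$ are multiples of the identity, so they contribute nothing to the mean of a cross product. We also have $\omega_i\times\omega_j=\omega_i\times(d\omega)_e$. Finally, $du$ and $\psi$ are independent, since they depend on orthogonal projections of $\zeta$. The first component of $\mathbb ES$ is therefore $O(\sigma^2A^{3/2})$ on every edge.

For the second component, we use $\mathbb E\,(v\times\eta_e)\times\eta_e=-2\sigma^2v$. Up to an error of squared norm $O(\sigma^4A^4n)$, this component equals $\sigma^2\mathcal Ba$, where

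$$
(\mathcal Ba)_e=-G_{ii}a_e+2\sum_{e'=(i',j')}G_{ii'}\Pi_{ee'}a_{e'} .
$$

*Localizing $\mathcal B$.* Let $G^\circ$ and $\Pi^\circ$ be the corresponding kernels on the torus $(\mathbb Z/2s\mathbb Z)^3$. By the standard Green's function estimates, differences of order $m\le2$ of $G^\circ(x)$ are $O((1+|x|)^{-1-m})$.

By reflection, $G_{ii'}$ is the sum of $G^\circ(i-i'')$ over the eight images $i''$ of $i'$. Each image other than $i'$ is at distance at least $\max(|i-i'|,\operatorname{dist}(i,\partial))$ from $i$, where $\partial$ is the complement of the cube. Replacing $G,\Pi$ by $G^\circ,\Pi^\circ$ therefore changes $(\mathcal Ba)_e$ by $O(\log n/\operatorname{dist}(i,\partial))$. This change has squared norm $O(s^2\log^2n)=O(\sigma^{1/2}n)$.

The resulting convolution kernel $G^\circ(x)\Pi^\circ_{kl}(x)$ is $O((1+|x|)^{-4})$. By (10), $\|a_{\cdot+x}-a\|\le C(|x|\sigma n)^{1/2}$. So, at the cost of an error of norm $O(\sqrt{\sigma n})$, we may replace the kernel by its total mass $\Theta_{kl}=\sum_xG^\circ(x)\Pi^\circ_{kl}(x)$.

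By symmetry, the diagonal entries of $\Theta$ are equal, and so are its off-diagonal entries. Parseval's identity gives

$$
\Theta_{12}=-\frac1{(2s)^3}\sum_{\vartheta\ne0}\frac{(1-\cos\vartheta_1)(1-\cos\vartheta_2)}{\big(\sum_k(2-2\cos\vartheta_k)\big)^2},
$$

where $\vartheta$ runs over the frequencies of the torus. The terms containing sines have cancelled by parity. The summands are nonnegative and bounded, and they are bounded below on a fixed fraction of the frequencies. Thus $-\Theta_{12}\asymp1$. Take $c_1=-6\Theta_{12}$ and $c_0=-G^\circ(0)+2(\Theta_{11}-\Theta_{12})$. ∎

Apart from a uniform rescaling, then, the noise contracts the measurements along the lattice direction $(1,1,1)$. Define

$$
\delta=\frac{\sigma^2c_1}{1+\sigma^2c_0}\asymp\sigma^2,\qquad a^\delta_e=a_e-\delta\bar a_i .
$$

**Problem 3 (Effective problem).** Minimize the deterministic function

$$
\Phi(z,U)=\sum_{e=(i,j)}\tfrac12\|U_j-U_i\|^2+|z_j-z_i-U_ia_e^\delta|^2
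$$

over $\mathrm{SE}(3)^n$, or over lifted configurations.

**Proposition 4.** *With probability $1-n^{-\omega(1)}$ there are a number $F_0$ and a change of variables $x\leftrightarrow(z,U)$, bijective both on $\mathrm{SE}(3)^n$ and on lifted configurations, such that for all $x$,*

$$
|F(x)-F_0-\Phi(z,U)|\le\tfrac12\Phi(z,U)+C\sigma^4n(A^3+\sigma^{1/5}).
$$

*Proof.* Take $\hat x$ from Proposition 2 and write $\nu=K_{\hat t}^*\Psi+(0,\beta)+\nu^2$. By Proposition 3, $\|\nu^2\|^2\le C\sigma^4n(A^3+\sigma^{1/5})$. Put

$$
F_0=F(\hat x)-\|\beta\|^2-2\langle\nu^2,(0,\beta)\rangle,\qquad E'=\tfrac12\|dU\|^2+\sum_e|q_e-U_i\beta_e|^2.\tag{11}
$$

Completing the square in Proposition 1(i), and using Proposition 1(ii), gives

$$
F(x)-F_0=E'-2\langle\nu^2,\gamma-(0,\beta)\rangle+O_\prec(\sigma^{1/4})E .
$$

Since $\|\gamma-(0,\beta)\|^2\le E'$, the middle term is at most $E'/4+4\|\nu^2\|^2$ in absolute value. In the last term we use $E\le2E'+C\sigma^4n$.

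Finally, define $z$ by $t_i=(1+\sigma^2c_0)z_i+U_i(\hat t_i-\underline t_i)$. Since $a+\beta=(1+\sigma^2c_0)a^\delta$,

$$
q_e-U_i\beta_e=(1+\sigma^2c_0)\big((dz)_e-U_ia_e^\delta\big)+(dU)_e(\hat t_j-\underline t_j).
$$

As $\hat t-\underline t\prec\sigma^{1/4}$, we conclude that $E'=(1+o(1))\Phi$ uniformly in $x$. ∎

## 6 The reduction

It remains to choose $\underline t$ so that Problem 3 is hard. We reduce from Monotone 3-SAT, which is NP-complete [23, problem LO2]. Each clause there has three positive literals or three negative literals, with repetitions allowed. In this section the letters $p,q,u,v$ denote joints of a linkage.

Let $N$ be an integer that is at least a large constant times the square of the number of clauses. Suppose that

$$
N^{2000}\le\min(1/\sigma,\ \sigma s).\tag{12}
$$

We have not tried to optimize the exponents. Set

$$
M=N^{32},\quad\theta=\sqrt{M\delta}\asymp N^{16}\sigma,\quad\rho=\lceil N^{-6}/\sigma\rceil,\quad w=\lceil N^{132}/\sigma\rceil,\quad h=N^{43}w.\tag{13}
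$$

These parameters are, respectively, a lever ratio, an angle of motion, a bar length, a wall thickness and a cell size.

### 6.1 Encoding a formula as a linkage

The linkage is a graph of *joints* and *bars*. Each joint $v$ has a type $k(v)\in\{1,2,3\}$ and a nominal position $\underline T_v=\lambda_v\mathbf e_{k(v)}$. Each bar $uv$ has a target $c_{uv}$. Unless stated otherwise, $\lambda_v=1$ and $c_{uv}=0$. A *quad* consists of joints $p,p'$ of type 1 and $q,q'$ of type 2, with the four bars $pq,\ pq',\ p'q,\ p'q'$. Joints of type 3 are called *hubs*.

- Each positive clause has a sequence of four hubs. The first and last hubs, $P$ and $P'$, are shared by all positive clauses, and the middle two are private. The three literals correspond to the three consecutive pairs of hubs. Negative clauses are treated in the same way, with shared hubs $Q$ and $Q'$.
- Each pair consisting of a positive and a negative occurrence of one variable has its own quad. Bars join $p$ and $p'$ respectively to the two hubs of the positive occurrence. Bars join $q$ and $q'$ respectively to the two hubs of the negative occurrence.
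- One further quad is a *driver*. It has $\lambda_p=M$, $\lambda_{q'}=-1$, $c_{pq}=\theta^2$ and $c_{pq'}=-\theta^2$. Bars join $q$ to $Q$ and $q'$ to $Q'$. We call $p$ *heavy* and its two bars *active*.
- A second driver is identical, except that types 1 and 2 are interchanged and $P,P'$ replace $Q,Q'$.

All joints other than the two heavy ones are *light*. A *realization with tolerances $(\epsilon_1,\epsilon_2)$* is a family of vectors $x_v$ such that, for all joints and bars,

$$
|x_v-\mathbf e_{k(v)}|\le\epsilon_1,\qquad\big||x_v|-1\big|\le\epsilon_2,\qquad|x_u\cdot x_v-c_{uv}|\le\epsilon_2 .
$$

**Proposition 5.** *(i) There is always a realization in $\mathbb R^4$ with tolerances $(C\theta,C\theta^4)$ and with $x_v=\mathbf e_{k(v)}$ at the heavy joints. If the formula is satisfiable, there is such a realization in $\mathbb R^3$.*

*(ii) If there is a realization in $\mathbb R^3$ with tolerances $(O(N^3\theta),O(N^{-7}\theta^2))$, and $N$ is large, then the formula is satisfiable.*

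*Proof.* (i) Suppose the formula is satisfiable, and select one true literal in each clause. Give the hubs of a clause the height $b=0$ before the selected literal and $b=\sqrt2\,\theta$ after it. A quad joint attached to a hub inherits the height of that hub. In each driver put $b_p=0$ and $b_{p'}=\sqrt2\,\theta$. No two selected literals conflict, so every quad satisfies

$$
(b_p-b_{p'})(b_q-b_{q'})=c_{pq}-c_{pq'}.\tag{14}
$$

This is exactly the condition for the four equations $m_u+m_v+b_ub_v=c_{uv}$ of the quad to be solvable. Solve them with $m_p=0$, so that all $m_v$ are $O(\theta^2)$. Assign to joints of type 1, joints of type 2, positive hubs and negative hubs, respectively, the vectors

$$
(1-\tfrac12b^2,\ m,\ b),\qquad(m,\ 1-\tfrac12b^2,\ b),\qquad(-b,\ 0,\ 1-\tfrac12b^2),\qquad(0,\ -b,\ 1-\tfrac12b^2).
$$

These have the required tolerances.

For an arbitrary formula, use the same vectors in the two drivers, but place their heights in the fourth coordinate. Put $x_v=\mathbf e_{k(v)}$ at all other joints.

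(ii) Let $\epsilon_1=CN^3\theta$. Define the height $b_v$ to be $(x_v)_3$ at a quad joint, $-(x_v)_1$ at a positive hub, and $-(x_v)_2$ at a negative hub. A bar from a quad joint to a hub makes their heights agree up to $O(\epsilon_1^2)$.

In a quad, the conditions on lengths and inner products show that the first two coordinates of $x_p-x_{p'}$ and of $x_q-x_{q'}$ are $O(\epsilon_1^2)$. Expanding $(x_p-x_{p'})\cdot(x_q-x_{q'})$ then shows that (14) holds up to

$$
O(N^{-7}\theta^2+\epsilon_1^4)=O(N^{-7}\theta^2).
$$

In a driver the right side of (14) is $2\theta^2$, while $|b_p-b_{p'}|\le2\epsilon_1$. Since $\epsilon_1^2\ll\theta/N^3$, both $|b_P-b_{P'}|$ and $|b_Q-b_{Q'}|$ are at least $c\theta/N^3$. So every clause has a literal whose two hubs differ in height by at least $c\theta/(3N^3)$. Select one such literal in each clause.

If two selected literals conflicted, the left side of (14) in their quad would have magnitude at least $c'\theta^2/N^6$. This is impossible for large $N$, because the right side is zero. The selected literals can therefore all be made true. ∎

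### 6.2 Building the ground truth

Each joint will be a large set of nodes that share one true position. Each bar will be a thin wall between two such sets.

Pack the cube with $\lfloor s/(Nh)\rfloor^3$ disjoint boxes of side $Nh$. By (12) there are $\asymp n/(Nh)^3$ of them. We use the same construction in every box and put $\underline t=0$ elsewhere. Measure $i$ from the center of a box, and introduce the coordinates

$$
y=h^{-1}(i_1-i_2,\ i_2-i_3,\ i_1+i_2+i_3).
$$

We call $y_3$ vertical. Motion along $(1,1,1)$ leaves $y_1$ and $y_2$ fixed. Hence, wherever $\underline t$ is affine, *passing from $a$ to $a^\delta$ multiplies the vertical derivative by $1-\delta$ and leaves the horizontal derivatives unchanged.*

**The skeleton.** Number the light joints $1,2,\dots$. The *piece* of a light joint $v$ contains a row at $(y_2,y_3)=(16v,0)$, a column at $(y_1,y_3)=(16v,32)$, and the vertical post joining them. Rows and columns are segments just long enough for every row to pass under every column.

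For a bar between light joints $u<v$, add the post from row $u$ to column $v$. Cut it at height 16, and give the two halves to $u$ and $v$. For a heavy joint, add the post from the row of one neighbor to the column of the other. Cut it at heights 8 and 24, and give the middle part to the heavy joint and the end parts to its neighbors.

Let $\Sigma$ be the union of all pieces. By the choice of $N$, it lies well inside the box. Each bar corresponds to one cut point $y^0$, which we call its *gate*.

**The weights.** Let $\operatorname{ramp}(x)=\min(1,\max(0,x))$ and

$$
\varphi(y)=\operatorname{ramp}\big((2-\operatorname{dist}_\infty(y,\Sigma))\,h/w\big).
$$

Outside the *gate cubes* $\{|y-y^0|_\infty\le3\}$, put $\varphi_v=\varphi$ for the joint $v$ with the nearest piece. In the gate cube of a bar $uv$, with $u$ heavy if the bar is active, put

$$
g=\operatorname{ramp}\big(\pm(y_3-y^0_3)\,h/w\big),\qquad\varphi_v=\min(\varphi,g),\qquad\varphi_u=\varphi-\varphi_v .
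$$

The sign is chosen so that $g$ increases toward the piece of $v$. All other weights are zero. The ground truth is

$$
\underline t=\rho\sum_v\varphi_v\underline T_v,\qquad\underline R_i=I.\tag{15}
$$

The weights are continuous and piecewise affine. Call a node *irregular* if some weight fails to be affine within lattice distance 2 of it. Each box has $O(N^3h^2)$ irregular nodes, and $O(N^3h^2w)$ edges on which some weight changes. Also $\|a\|_\infty\le A:=CM\rho/w\asymp N^{-106}$. Thus (15) is admissible and satisfies (10).

### 6.3 Bounding the effective problem

Let $\Phi_\square$ denote the contribution of one box to $\Phi$.

**Proposition 6.** *A realization in $\mathbb R^r$ as in Proposition 5(i) yields a configuration of dimension $r$ with $\Phi_\square\le CN^3\theta^2h$. It equals the identity pose near the boundary of the box. If $r=3$, its poses lie in $\mathrm{SE}(3)$.*

*Proof.* Put $T_v=\lambda_vx_v$ and $z=\rho\sum_v\varphi_vT_v$. We construct a field $U$ in $\mathrm{SO}(r)$ and use its first three columns. Note that $\theta^4\le\delta$. We can therefore choose the following rotations, all within $O(\theta)$ of $I$.

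- For each light joint, $O_v$ satisfies $O_v\underline T_v=T_v+O(\delta)$. For each heavy joint, $O_v=I$.
- For each inactive bar $uv$, $O_{uv}$ sends $\underline T_u$ and $\underline T_v$ to $T_u$ and $T_v$, up to $O(\delta)$.
- For each active bar $uv$ with $u$ heavy, $O^\circ_{uv}$ fixes $\underline T_u$ and satisfies
$$
(1-\delta)\,O^\circ_{uv}(\underline T_v-\underline T_u)=T_v-T_u+O(\delta).\tag{16}
$$
This is possible because $T_u=\underline T_u$, and because $T_v-\delta\underline T_u$ is within $O(\theta^4)$ of a unit vector orthogonal to $\underline T_u$. We also choose $O_{uv}=O_{uv}^\circ+O(\theta^2)$ with $O_{uv}\underline T_v=T_v+O(\delta)$.

Outside the gate cubes, set $U=O_v$ within sup-distance 3 of the piece of $v$. In a gate cube, set $U=O_{uv}$ where $|y_3-y_3^0|\le1$, and interpolate geodesically in $y_3$ to $O_u$ and $O_v$ on the two horizontal faces. If two nearby rotations agree on a vector up to $O(\delta)$, then so does every rotation on the geodesic between them.

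Set $U=I$ near the boundary of the box. Then extend the skew-symmetric field $\log U$ to the whole box, with Lipschitz constant $O(\theta)$ in $y$.

Finally, for each heavy joint $u$, redefine $U$ on $\Omega_u=\{\varphi_u>0\}$ by using $O^\circ_{uv}$ in place of $O_{uv}$. This changes $U$ by $O(\theta^2)$, and it makes $U\underline T_u=T_u$ throughout $\Omega_u$.

There are three contributions to the cost.

*Rotations at regular nodes.* The Lipschitz bound gives a total of $O((\theta/h)^2(Nh)^3)=O(N^3\theta^2h)$.

*Translations at regular nodes.* Outside the sets $\Omega_u$, only light joints have nonzero weight. There both $dz-Ua$ and $a-a^\delta$ are $O(\delta\rho/w)$. In $\Omega_u$, the function $\varphi$ depends only on $(y_1,y_2)$. The function $g$ of the nearer gate depends only on $y_3$, and we take it to be zero outside its gate cube. So in $\Omega_u$,

$$
a^\delta=\rho\big(\underline T_u\,d\varphi+(1-\delta)(\underline T_v-\underline T_u)\,dg\big),\qquad dz=\rho\big(T_u\,d\varphi+(T_v-T_u)\,dg\big).
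$$

By (16), the mismatch $dz-Ua^\delta$ is again $O(\delta\rho/w)$. It vanishes off the walls. The total is $O(N^3\delta^2\rho^2h^2/w)$, which is $O(N^3\theta^2h)$ because $\delta\rho^2h/w\asymp N^{31}\le M$.

*Irregular nodes.* The mismatch is $O(\theta^2A)$, and the additional jump in $U$ is $O(\theta^2)$. These nodes add $O(N^3h^2\theta^4)$, and $\theta^2h\le1$. ∎

For the converse, the main point is that a thin wall is too expensive to buckle. It therefore holds two joints at a prescribed distance.

**Proposition 7.** *If poses in $\mathrm{SE}(3)$ achieve $\Phi_\square\le N^4\theta^2h$, and $N$ is large, then the formula is satisfiable.*

*Proof.* Call the sets $\{\varphi_v=1\}$ and the exterior $\{\varphi=0\}$ *cells*. For each joint, select a flat wall between its cell and the exterior, normal to $y_1$, at height 16 beside its own post. For each bar, select the flat wall at its gate.

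For each selected wall choose lattice cubes $D$ and $D'=D+h\mathbf e_1$, of side $\lfloor h/100\rfloor$, well inside the cells on its two sides. We can arrange that every lattice segment $L_i$ from $i\in D$ to $i+h\mathbf e_1$ crosses this wall and no other. Write $z_D$ for the mean of $z$ on $D$, and $\operatorname{avg}$ for the average over $i\in D$.

Let $\rho W$ be the change in $\underline t$ across the wall, multiplied by $1-\delta$ in the case of a gate. On $L_i$ we have $a^\delta_e=\pi_e\rho W$, where the $\pi_e$ are nonnegative, sum to one, and are supported on $O(w)$ consecutive edges. The only exceptions are $O(1)$ irregular edges, on which the error is $O(\delta A)$.

Put $Y_i=\sum_{e\in L_i}\pi_eU_{i(e)}W$, where $i(e)$ is the tail of $e$. Each edge lies on $O(h)$ of the $\asymp h^3$ segments. Telescoping and Cauchy–Schwarz therefore give

$$
\operatorname{avg}|z_{i+h\mathbf e_1}-z_i-\rho Y_i|\le C\sqrt{\Phi_\square/h}+C\delta\rho .
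$$

On $D$ and $D'$ we have $a^\delta=0$. By the Poincaré inequality, we may thus replace $z$ by its means:

$$
\operatorname{avg}|z_{D'}-z_D-\rho Y_i|\le C\sqrt{\Phi_\square/h}+C\delta\rho.\tag{17}
$$

The vectors $U_{i(e)}W$ all have length $|W|$. Projecting $Y_i$ onto one of those with $\pi_e>0$ gives

$$
0\le|W|-|Y_i|\le C|W|\,w\sum_{e\in L_i}\|(dU)_e\|^2 .
$$

Averaging, and using $|W|\le2M$, we obtain

$$
\Big|\frac{|z_{D'}-z_D|}\rho-|W|\Big|\le C\Big(\frac{\sqrt{\Phi_\square/h}}\rho+\frac{Mw\,\Phi_\square}{h^2}+\delta\Big).\tag{18}
$$

Any two selected cubes in the same cell are connected within that cell by a chain of $O(N)$ half-overlapping cubes of side $\asymp h$. By the Poincaré inequality, their means differ by $O(N\sqrt{\Phi_\square/h})$. Fix one selected cube in each cell, and define $\rho T_v$ to be the mean for the cell of $v$ minus the mean for the exterior.

By (13), each of $N\sqrt{\Phi_\square/h}/\rho$, $Mw\Phi_\square/h^2$ and $\delta$ is $O(N^{-7}\theta^2)$. So (18) gives, for all joints and bars,

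$$
|T_v|=|\underline T_v|+O(N^{-7}\theta^2),\qquad|T_u-T_v|=(1-\delta)|\underline T_u-\underline T_v|+O(N^{-7}\theta^2).\tag{19}
$$

Next we control directions. Apply (4) in the box, and rotate the configuration so that $U_o=I$. Then $\operatorname{avg}\|U_i-I\|^2\le CN^2\Phi_\square/h$. The squared oscillation of $U$ along $L_i$ has average $O(\Phi_\square/h)$. Hence $\operatorname{avg}|Y_i-W|\le CN^3\theta|W|$. By (17), the vectors $x_v=T_v/\lambda_v$ satisfy $|x_v-\mathbf e_{k(v)}|=O(N^3\theta)$.

Finally, polarize (19). On an inactive bar we get $x_u\cdot x_v=O(N^{-7}\theta^2)$. On an active bar with $u$ heavy we get

$$
T_u\cdot T_v=M^2\delta+O(MN^{-7}\theta^2),\qquad\text{so}\qquad x_u\cdot x_v=\lambda_v\theta^2+O(N^{-7}\theta^2).
$$

These are the targets $c_{uv}$, so Proposition 5(ii) applies. ∎

### 6.4 The complete reduction

> **Algorithm 1: Sampling a hard instance**
>
> **Input:** A Monotone 3-SAT formula, and $N,s,\sigma$ satisfying (12).
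>
> **Output:** A ground truth, measurements distributed as in (1), and a threshold $p_0$.
>
> 1. Build the linkage and the ground truth (15).
> 2. Sample $\zeta$, and form the measurements through the coupling (2).
> 3. Compute $\hat x$ and $\Psi$ as in Proposition 2, and $F_0$ by (11).
> 4. Set $\Lambda=\sigma^2nN^{-318}$ and $p_0=\sigma^{-2}F_0+\sqrt N\Lambda$.

Algorithm 1 does not use a satisfying assignment, and it runs in time polynomial in $n$. Indeed, the ground truth is rational, so the linear maps in (6) can be found by exact linear algebra over a cyclotomic field of degree $O(s)$. The remaining operations can be carried out to any polynomial number of bits. The resulting rounding error in $p^*_{\rm MLE}$ is negligible compared with $\Lambda$.

*Proof of Theorem 2.* The number of boxes, multiplied by $N^3\theta^2h$, is

$$
\asymp n\theta^2/h^2\asymp\sigma^4nN^{-318}=\sigma^2\Lambda .
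$$

The additive error in Proposition 4 is also $O(\sigma^2\Lambda)$, since $A^3\asymp N^{-318}$ and $\sigma^{1/5}\le N^{-400}$. Propositions 4–7 therefore show that, for large $N$ and with probability $1-n^{-\omega(1)}$,

$$
\begin{aligned}
p^*_{\rm MLE}&\le\sigma^{-2}F_0+C\Lambda&&\text{if the formula is satisfiable,}\\
p^*_{\rm MLE}&\ge\sigma^{-2}F_0+cN\Lambda&&\text{if it is unsatisfiable,}\\
p^*_{\rm SDP}&\le\sigma^{-2}F_0+C\Lambda&&\text{in both cases.}
\end{aligned}\tag{20}
$$

For (i) and (ii), let $s$ be a sufficiently large fixed power of $N$. Since $0<\alpha<1/3$, we can ensure both (12) and $N^{318}\le n^\varepsilon$. Then $n$ is polynomial in the size of the formula, and $\Lambda\ge\sigma^2n^{1-\varepsilon}$.

By (20), any estimate within $\Lambda$ of $p^*_{\rm MLE}$ exceeds $p_0$ exactly when the formula is unsatisfiable. Running the hypothesized algorithm on the output of Algorithm 1 thus decides satisfiability with probability at least $2/3-o(1)$. This proves (i).

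For (ii), Arthur runs Algorithm 1 with public coins. Merlin replies with a bound $b\ge p_0$ and a proof, which Arthur checks. If the formula is unsatisfiable, Merlin can succeed with probability at least $2/3-o(1)$. If it is satisfiable, soundness and (20) limit his success probability to $o(1)$. Hence $\mathsf{coNP}\subseteq\mathsf{AM}$.

For (iii), fix one unsatisfiable formula and a sufficiently large constant $N$. Then (12) holds whenever $Cn^{-1/3}\le\sigma\le n^{-\alpha}$ and $n$ is large. The last two lines of (20) give $p^*_{\rm MLE}-p^*_{\rm SDP}\ge\Lambda=N^{-318}\sigma^2n$. ∎

## 7 Conclusion

We have located the computational threshold for maximum-likelihood $\mathrm{SE}(3)$ synchronization on the cubic lattice graph, with uniform precisions and polynomially small random noise, in the worst case over ground truths of bounded range. The SE-Sync relaxation is exact up to $\sigma=n^{-1/3}$, within logarithmic factors. Under standard complexity assumptions, no efficient method improves this exponent. Beyond the threshold, no efficient certificate improves the relaxation's accuracy $\sigma^2n$ by a power of $n$.

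The obstruction is the second-order bias of the estimator, which turns independent isotropic noise into a coherent perturbation. Randomness of the noise and a good initial guess are therefore not enough for stronger guarantees on this graph. Such guarantees must also make assumptions about the geometry of the true map.
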